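\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\xold}{x^{\mathrm{old}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}

\title{Limits of Fast Re-Optimization\\ for Minimum Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $\delta$ edges have been inserted into or deleted from a graph, the $(\gamma+1)$~REA of Doerr, Doerr, and Neumann recovers a minimum spanning tree in expected time $O(\gamma\delta m)$, where $m$ is the number of edges and $\gamma\ge\delta$. We ask how much faster an algorithm can be if it uses unbiased mutation and compares weights rather than reading them. Our lower bounds hold for $n$ vertices, $2n\le m\le n^2/10$, and $\delta\le n/2$.

An algorithm that stores at most $\kappa$ solutions at each Hamming distance from the old solution needs expected time $\Omega(\delta m/(\kappa\log(\kappa+1)))$ in the worst case, however it selects parents and survivors. For $\kappa=1$, the case of the REA, this is tight up to a logarithmic factor. Our main result is that even unlimited memory cannot remove the polynomial dependence on $\delta$. For $\delta\ge C\ln^3m$, with $C$ a suitable constant, there is an instance with exponentially large weights on which every ranking-based unary unbiased algorithm needs time $\Omega(m\sqrt{\delta/\log m})$. In particular, the ranking-based unary unbiased black-box complexity of the minimum spanning tree problem is $\Omega(m\sqrt{n/\log n})$. The previous lower bound was $\Omega(m\log n)$.
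\end{abstract}

\section{Introduction}

When an instance changes slightly, an evolutionary algorithm can be restarted from the old solution. Doerr, Doerr, and Neumann~\cite{DDN19} showed that this alone may bring no advantage, since selection by fitness can discard the useful structure of that solution. Their remedy, the $(\gamma+1)$ Re-Optimization EA (REA), stores the best known solution at each Hamming distance up to $\gamma$ from the old one. Among other problems, they analyzed it on minimum spanning trees (MSTs) after the insertion or deletion of $\delta\le\gamma$ edges. Their argument gives an expected time of $O(\gamma\delta m)$.\footnote{The bound is printed as $O(\gamma\delta n)$, with $n$ the number of vertices. The bit strings have length $m$, so a prescribed one-bit flip has probability $\Theta(1/m)$. Theorem~\ref{thm:archive} shows that $m$ cannot be replaced by $n$.} The lower bounds in~\cite{DDN19} concern only two specific algorithms on the LeadingOnes function.

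There are reasons to hope for much better guarantees. For linear functions whose uniform constraint changes by $\delta$, Shi et al.~\cite{Shi19} gave a mutation-only algorithm whose re-optimization time grows only logarithmically in $\delta$. Bulanova, Buzdalova, and Doerr~\cite{BBD22} improved the REA empirically, on a dynamic LeadingOnes problem, by changing its parent selection. Antipov, Buzdalov, and Doerr~\cite{ABD20} found that a good initial solution can greatly lower the black-box complexity of OneMax.

Little is known that rules out such gains for spanning trees. Neumann and Wegener~\cite{NW07} proved lower bounds for the $(1+1)$~EA and randomized local search. The closest work on whole classes of algorithms is by Doerr, K\"otzing, Lengler, and Winzen~\cite{DKLW13}. They showed that the ranking-based unary unbiased black-box complexity of the MST problem is $\Omega(m\log n)$ and $O(mn\log^2n)$. The lower bound is inherited from OneMax and, to our knowledge, has not been improved.

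We prove two lower bounds, both for $2n\le m\le n^2/10$ and $\delta\le n/2$, and both for insertions as well as deletions. The first concerns the diversity mechanism itself. An algorithm that keeps one solution per distance, and learns about weights only by comparing an offspring with the stored solutions, needs time $\Omega(\delta m)$ on some instance with polynomially bounded weights. No parent selection, replacement rule, or unbiased mutation operator avoids this. A simple parent selection achieves $O(\delta m\log(2\gamma))$. So the factor $\gamma$ in the bound of~\cite{DDN19} can essentially be removed, and the factor $\delta m$ cannot.

Our main result drops every restriction on the population. If $\delta$ is at least a suitable constant times $\ln^3m$, then all ranking-based unary unbiased algorithms need time $\Omega(m\sqrt{\delta/\log m})$ on one instance with exponentially large weights. With $\delta=\lfloor n/2\rfloor$, this raises the lower bound of~\cite{DKLW13} by a polynomial factor. It also separates mutation from crossover on this problem, since $O(m\log n)$ evaluations suffice for ranking-based binary unbiased algorithms~\cite[Theorem~4]{DKLW13}. This is the ranking-based case of one of the separations conjectured there. A gap of about $\sqrt\delta$ to the upper bound remains for unlimited memory.

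Several of our ingredients are known. Forcing edge exchanges in small gadgets attached to a dense graph goes back to~\cite{NW07}. Counting the outcomes of comparisons is a standard argument~\cite{DJW06,TG06}. Doerr and Winzen~\cite{DW14} exploited that lexicographic weights hide low-order bits from rankings. Treating an algorithm as ignorant until a collision occurs is familiar from generic-group lower bounds~\cite{Sho97}. The new difficulty is that with unlimited memory collisions are plentiful. We have to show that no single line of descent profits from many of them.

Section~\ref{sec:setting} defines the algorithms and the hard graphs. Section~\ref{sec:archive} treats algorithms with few solutions per distance, and Section~\ref{sec:unlimited} treats unlimited memory.

\section{Mutation-Based Re-Optimization}\label{sec:setting}

Let the graph after the change be connected, with $n$ vertices and $m$ edges of positive weight. A search point $x\in\{0,1\}^m$ is a set of edges. Its fitness $(c(x),w(x))$, consisting of the number of connected components and the total weight, is minimized lexicographically. We use the two scenarios of~\cite{DDN19}. After $\delta$ \emph{deletions}, the start point $\xold$ consists of the surviving edges of the old MST. After $\delta$ \emph{insertions}, it consists of the old MST and all new edges. The \emph{distance} of $x$ is its Hamming distance from $\xold$. The re-optimization time is the number of iterations until an MST is generated.

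In each iteration, our algorithms choose a parent and a number $r\in[0..m]$, and flip a uniformly random set of $r$ bits. Every unary unbiased operator in the sense of~\cite{LW12} has this form with a random $r$~\cite{DDY20}. Examples are standard bit mutation and uniform sampling. We consider two classes of randomized algorithms.

\begin{itemize}
\item A \emph{ranking-based mutation algorithm} may choose $\xold$ or any earlier offspring as parent. For all these points it knows $c(x)$, the distance, and the ranking of the weights, including ties. It does not see the bit strings. This class contains the ranking-based unary unbiased algorithms of~\cite{DKLW13}.
\item A \emph{$\kappa$-archive algorithm} takes its parents from an archive, initially $\{\xold\}$. It learns how the weight of the offspring compares with the weight of each archive member. It may then add the offspring and remove members in any way that leaves at most $\kappa$ members at each distance. It may see all bit strings, know the unweighted graph, and remember its whole history.
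\end{itemize}

The $(\gamma+1)$~REA stores a best-so-far point $x^i$ for each distance $i\in[0..\gamma]$ and one more for all larger distances together. It uses standard bit mutation with rate $1/m$. Its parent is the best stored point with probability $1/2$, and a random other stored point otherwise. It belongs to both classes, with $\kappa=1$.

\paragraph{The hard graphs.} All lower bounds assume
\begin{equation}\label{eq:range}
1\le\delta\le n/2\qquad\text{and}\qquad 2n\le m\le n^2/10.
\end{equation}
Take a connected simple graph with $n-\delta$ vertices and $m-2\delta$ edges, called the \emph{hub}, and fix a spanning tree of it. Such a graph exists by~\eqref{eq:range}. For each $j\in[\delta]$, add a vertex $v_j$ and join it to two different hub vertices. These two edges are \emph{twins} and form \emph{pair}~$j$. In both weightings below, the edges of the hub tree are lightest, the other hub edges come next, and the twins are heaviest. The two twins of a pair have slightly different weights. The unique MST thus consists of the hub tree and the lighter twin of each pair.

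This graph arises in both scenarios. For deletions, the old graph joins each $v_j$ to a third hub vertex by an edge of weight $1$, and these edges are deleted. Then $\xold$ is the hub tree. For insertions, the old graph lacks one designated twin of each pair. Then $\xold$ is the hub tree together with all twins. In either case, $\xold$ contains none or both twins of each pair.

We partition the edges into $m-\delta$ \emph{groups}: the pairs, and one singleton for each hub edge. The groups are numbered $1,\dots,m-\delta$, starting with the hub tree and ending with the pairs. The \emph{pattern} $\pi(x)$ is the vector that gives the number of edges of $x$ in each group. It determines the distance of $x$. It also determines $c(x)$, because a single twin merely attaches $v_j$ as a leaf.

Finally, write $\bar x$ for the complement of $x$. The sum $w(x)+w(\bar x)$ is constant, and flipping $r$ random bits of $x$ is the same as flipping $m-r$ random bits of $\bar x$. In the lower bounds, we give the algorithm the complement of each of its points for free. We may then assume $r\le m/2$. An iteration with $r=0$ only reproduces an available point.

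\section{Re-Optimizing with Structural Diversity}\label{sec:archive}

We first determine, up to a logarithmic factor, what can be achieved with one stored solution per distance.

\subsection{Upper Bound}

We use the following fact from~\cite[Section~5]{DDN19}. In both scenarios there is a $\delta'\le\delta$ such that a best point at distance $\delta'$ is an MST. Moreover, for $i<\delta'$, every best point at distance $i$ has a bit whose flip gives a best point at distance $i+1$.

Let the \emph{sweeping REA} differ from the REA only in its parent selection. It works in rounds. In each round, for $i=0,\dots,\gamma-1$, it uses $x^i$ as parent for $\ell=\lceil em\ln(2\gamma)\rceil$ consecutive iterations, taking $\xold$ while $x^i$ is undefined.

\begin{theorem}\label{thm:upper}
Let $\gamma\ge\delta$. On every graph and in both scenarios, the sweeping REA has expected re-optimization time $O(\delta m\log(2\gamma))$.
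\end{theorem}

\begin{proof}
Suppose $i<\delta'$ and $x^i$ is a best point at distance $i$. Then its block of $\ell$ iterations fails to produce a best point at distance $i+1$ with probability at most $(1-\frac1{em})^\ell\le\frac1{2\gamma}$. Hence each round finds an MST within its first $\delta$ blocks, except with probability at most $q=\frac{\delta}{2\gamma}\le\frac12$. The expected time is at most $\delta\ell+\gamma\ell\sum_{k\ge1}q^k\le2\delta\ell$.
\end{proof}

\subsection{Lower Bound}

The algorithm has to find out which twin of each pair is lighter. A comparison helps only if the two weights nearly tie. With few stored points per distance, near-ties are rare.

\begin{theorem}\label{thm:archive}
Assume~\eqref{eq:range} and let $\kappa\ge1$. For every $\kappa$-archive algorithm and both scenarios, there is an instance with integer weights $O(m^7)$ on which the expected re-optimization time is
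\[\Omega\left(\frac{\delta m}{\kappa\log(\kappa+1)}\right).\]
\end{theorem}

\begin{proof}
Let $A=(m+1)^2$. An edge in group $g$ gets the \emph{base weight} $A+g$ if it is in the hub tree, $A^2+g$ if it is another hub edge, and $A^3+g$ if it is a twin. At most two edges share a base weight. Write $b(x)$ for the total base weight of $x$. Its digits in base $A$ give the number of edges of each of the three types, so $b(x)$ determines the distance of $x$.

The true weight of an edge is $\delta+1$ times its base weight, plus $1$ for the heavier twin of each pair. A uniformly random $z\in\{0,1\}^\delta$ decides which twins are heavier. Note that $b(x)<b(y)$ implies $w(x)<w(y)$.

Let $V$ consist of the current archive members and their complements. It has at most $2\kappa$ points at each distance. We keep the algorithm informed of the ranking of $V$. Call an iteration with $r\ge1$ and offspring $y$ \emph{critical} if $b(y)$ equals the base weight of a point of $V$, of the MST, or of the complement of the MST, or if $b(y)=b(\bar y)$. Whether this happens can be decided without knowing $z$.

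To bound the probability of a critical iteration, expose the first $r-1$ flips. The last flip is uniform among at least $m/2$ bits and leads to one of two distances. This leaves at most $4\kappa+3$ critical values of $b(y)$, each produced by at most two bits. So, whatever the past, the iteration is critical with probability at most $28\kappa/m$.

In a non-critical iteration, neither $y$ nor $\bar y$ is optimal, and the ranking of $V\cup\{y,\bar y\}$ follows from that of $V$ and the base weights. In a critical iteration, we disclose three things:
\begin{itemize}
\item the position of $w(y)$ among the at most $2\kappa$ points of $V$ with base weight $b(y)$;
\item the comparison of $w(y)$ with $w(\bar y)$;
\item which of $y$ and $\bar y$, if any, is optimal.
\end{itemize}
This determines the new ranking, and there are at most $B=9(4\kappa+1)$ possible answers.

Let $\tau$ be the first iteration in which $y$ or $\bar y$ is optimal, and assume $\E[\tau]<\infty$. Let $Y\ge1$ be the number of critical iterations up to $\tau$. Once all randomness other than $z$ is fixed, the run is a decision tree that branches only in critical iterations. An answer that announces an optimum identifies $z$. Hence
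\[\Pr[Y\le k]\le(B+\dots+B^k)\,2^{-\delta}\le2B^k2^{-\delta}.\]
Together with $Y\ge1$, this gives $\E[Y]=\Omega(\delta/\log B)$. On the other hand, $\E[Y]\le(28\kappa/m)\E[\tau]$. The claimed bound therefore holds on average over $z$, and hence for some $z$.
\end{proof}

\section{Re-Optimizing with Unlimited Memory}\label{sec:unlimited}

An algorithm that keeps all its search points produces near-ties easily. By the birthday paradox, about $m/\sqrt\delta$ one-bit mutations of $\xold$ suffice to try both twins of some pair. However, the algorithm cannot address bits. What it learns is attached to particular search points and their descendants. We show that it cannot collect enough of this knowledge in one search point much faster than by repeating the birthday experiment $\delta$ times.

\begin{theorem}\label{thm:main}
There are constants $\eps,C>0$ such that the following holds. Assume~\eqref{eq:range} and $\delta\ge C\ln^3m$. In both scenarios, there is an instance with integer weights of $O(m)$ bits on which every ranking-based mutation algorithm, with probability at least $1/2$, needs more than $\eps m\sqrt{\delta/\ln m}$ iterations.
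\end{theorem}

An algorithm that starts from scratch is one that ignores $\xold$. Taking $\delta=\lfloor n/2\rfloor$ thus gives the following.

\begin{corollary}
For graphs with $n$ vertices and $m$ edges, $2n\le m\le n^2/10$, the ranking-based unary unbiased black-box complexity of the MST problem is $\Omega(m\sqrt{n/\log n})$.
\end{corollary}

Throughout this section, let
\[T=\lfloor\eps m\sqrt{\delta/\ln m}\rfloor,\qquad\lambda=T/m,\qquad h=\sqrt{\delta\ln m}.\]
We first choose $\eps\le1$ small. We then choose $C$ so large that $\lambda\ge\ln m$ and that $m$ is sufficiently large. Constants hidden in $O(\cdot)$ depend on neither choice. We run the algorithm for exactly $T$ iterations, without telling it whether it has found the optimum.

\subsection{Patterns and Hidden Coins}

An edge in group $g$ gets weight $2^\delta3^g$, and the heavier twin of pair $j$ gets a surcharge of $2^{\delta-j}$. The surcharges sum to less than $2^\delta$. Hence the comparison of two points with different patterns is determined by the patterns.

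If $x$ contains exactly one twin of pair $j$, its \emph{sign at $j$} is $+1$ when this twin is the lighter one, and $-1$ otherwise. The \emph{first difference} of two points with the same pattern is the smallest $j$ at which their signs differ, or $\infty$ if there is none. It decides their comparison. The MST has $\delta$ signs, all equal to $+1$.

We regard the generated points as the \emph{nodes} of a family forest with roots $\xold$ and its complement. Each iteration with $r\ge1$ adds an offspring $y$ as a child of its parent $x$, and adds $\bar y$ as a child of $\bar x$. These are new nodes even if the bit strings have occurred before. They have different patterns, because they differ on the hub edges. All notions below are symmetric under complementation, so we usually speak only of $y$.

After each iteration we make \emph{public} the number of flipped bits in each group and the pattern of $y$. Given the past, the distribution of these data depends only on $r$ and $\pi(x)$. Indeed, a single flip in a pair of which $x$ has one twin leaves zero or two twins with probability $1/2$ each, whatever the sign.

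A \emph{coin} is born with $y$ and $\bar y$ whenever exactly one twin of a pair $j$ is flipped and the parent has none or both of these twins. Its value is the sign of $y$ at $j$. Given the past and the public data, the new coins are independent and uniform. Every other sign of $y$ is copied from $x$ if no twin of the pair was flipped, and negated if both were. The roots have no signs. So every sign of a node is, up to a public factor $\pm1$, the value of a publicly identified coin that was born with this node or with one of its ancestors.

Coins are initially \emph{closed}. We will \emph{open} some of them, deciding on the basis of the public data and the coins opened earlier. We do this in such a way that the public data and the open coins determine the ranking of all nodes. They then determine everything the algorithm observes. By the principle of deferred decisions, the closed coins remain independent and uniform at all times.

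Consider two nodes with the same pattern. They are \emph{settled at $j$} if they have no sign at $j$, if their signs at $j$ come from the same coin, or if both coins are open. They are \emph{resolved} if they are settled at every $j$ up to and including their first difference. In that case, their first difference and their comparison are known.

\begin{lemma}\label{lem:insert}
Let $y$ be a new node, and suppose that any two earlier nodes with pattern $\pi(y)$ are resolved. Then $y$ can be resolved with all of them by opening an expected number of $O(\log m)$ coins.
\end{lemma}

\begin{proof}
To resolve two nodes, scan $j=1,2,\dots$, open their coins wherever they are not settled, and stop at the first difference. An unsettled $j$ involves two distinct coins, at least one of them closed. It therefore ends the scan with probability $1/2$. At most four coins are opened in expectation.

Now insert $y$ by binary search into the list of earlier nodes with its pattern, sorted by weight, and resolve each comparison made. There are at most $2T+2\le m^2$ nodes, so this takes $O(\log m)$ comparisons. These include the comparisons with the nodes next to $y$ in the final list.

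Suppose $w(u)\le w(u')\le w(u'')$ for three nodes in this list. The first difference of $u,u''$ is the minimum of those of $u,u'$ and $u',u''$. Also, being settled at $j$ is transitive. Hence $u,u''$ are resolved if $u,u'$ and $u',u''$ are. So $y$ is resolved with every node in the list.
\end{proof}

Let $J(Q)\subseteq[\delta]$ be the set of finite first differences among the current nodes with pattern $Q$. By the last paragraph of the proof, each of them occurs between two consecutive nodes in the sorted list. So $|J(Q)|$ is at most the number of nodes with pattern $Q$.

A node is a \emph{direct child of $Q$} if it was created with $r=1$ from a parent with pattern $Q$. Consider an iteration with $r\ge1$, parent pattern $Q$, and offspring $y$ with pattern $P$. We call it \emph{exceptional} if
\begin{enumerate}
\item[(E1)] $r\ge2$ and some earlier node has pattern $P$, or
\item[(E2)] $r=1$ and some earlier node with pattern $P$ is not a direct child of $Q$, or
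\item[(E3)] $r=1$ and the flipped bit belongs to a pair in $J(Q)$.
\end{enumerate}
We call it a \emph{repetition} if it is not exceptional and some earlier node has pattern $P$. In a repetition, all nodes with pattern $P$ are direct children of $Q$.

Coins are opened as follows. In an exceptional iteration we apply Lemma~\ref{lem:insert}. In a repetition we open the coins born with the nodes of pattern $P$, including $y$. In all other iterations we open nothing.

\begin{lemma}\label{lem:invariant}
After each iteration, any two nodes with the same pattern are resolved.
\end{lemma}

\begin{proof}
We use induction, and only repetitions need an argument. Let $y'$ be an earlier node with pattern $P$. The parents $x$ of $y$ and $x'$ of $y'$ both have pattern $Q$, so they are resolved or identical. Both children arise by one flip in the same group, namely the one in which $P$ and $Q$ differ.

If this group is a hub edge, no sign changes. Otherwise it is a pair $j$. If the parents have signs at $j$, then the children have none. Since (E3) fails, $j$ is not the first difference of the parents, so the children have the same first difference as the parents. If the parents have no signs at $j$, then the children's signs at $j$ are the coins born with them, which are now open. The first difference can then only move forward to $j$. In every case, $y$ and $y'$ are settled up to their first difference.
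\end{proof}

\subsection{Lower Bound}

It remains to show that every node has many closed coins. Exceptional iterations are rare enough to be counted over the whole run. Repetitions can be frequent, but only if they start from patterns that are mutated very often. We show that a line of descent contains few nodes with such patterns.

Two patterns are \emph{adjacent} if they differ by one in a single group. A pattern has at most $m$ adjacent patterns, and two distinct patterns have at most two in common.

\begin{lemma}\label{lem:hit}
Let $y$ arise from a fixed point by flipping $r$ random bits, $1\le r\le m/2$. For every pattern $P$, we have $\Pr[\pi(y)=P]\le4/m$, and even $\Pr[\pi(y)=P]\le2/m$ if $r=1$. If $r\ge2$, then every set $\mathcal P$ of patterns satisfies
\[\Pr[\pi(y)\in\mathcal P]\le32|\mathcal P|/m^2+4/m.\]
\end{lemma}

\begin{proof}
After $r-1$ flips, at most two of the remaining $m-r+1$ bits lead to $P$. This gives the first claim. After $r-2$ flips, there are at least $m^2/4$ equally likely ordered choices for the last two. At most $2\delta\le m$ of them leave the pattern unchanged, and at most eight lead to any other given pattern.
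\end{proof}

Let $t(Q)$ be the number of direct children of $Q$ after $T$ iterations. A direct child is a \emph{twin child} if the flipped bit is a twin.

\begin{lemma}\label{lem:good}
There is an absolute constant $K$ such that, with probability $1-O(1/m)$, the following hold after $T$ iterations for all patterns $Q$.
\begin{enumerate}
\item[(a)] At most $K\lambda$ nodes have pattern $Q$.
\item[(b)] At most $K\lambda$ nodes have a pattern adjacent to $Q$ without being direct children of $Q$.
\item[(c)] For each pattern $P$, at most $K(t(Q)/m+\ln m)$ direct children of $Q$ have pattern $P$.
\item[(d)] The total number of twin children, over all patterns, is at most $K\lambda\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that in each of $t$ trials an event has probability at most $p$, given the past. By domination and the Chernoff bound, it occurs more than $6pt+15\ln m$ times with probability at most $m^{-10}$.

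Only patterns equal or adjacent to that of some node matter. We name each of them as the pattern of the $i$-th node, or as one of the patterns adjacent to it in a fixed order. There are at most $(2T+2)(m+1)\le m^3$ names. For each name, we count from the iteration after the birth of the $i$-th node, when the pattern $Q$ is determined. For the earliest name of $Q$, this omits at most two nodes in (a) and (b).

By Lemma~\ref{lem:hit}, each later node counts towards (a) with probability at most $4/m$. If $r\ge2$, it counts towards (b) with probability at most $36/m$. If $r=1$, it can count towards (b) only when its parent has a pattern $Q'\ne Q$. It must then hit one of at most two patterns adjacent to both $Q$ and $Q'$, which has probability at most $4/m$. Each iteration creates at most two nodes, and $\lambda\ge\ln m$. A union bound over the names gives (a) and (b).

For (c), each successive direct child of $Q$ has pattern $P$ with probability at most $2/m$. Apply the tail bound to the first $t$ direct children. Then take a union bound over the at most $m^5$ choices of a node naming $Q$, an adjacent $P$, and $t\le T$. For (d), each iteration creates twin children with probability at most $2\delta/m$.
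\end{proof}

Call a pattern \emph{heavy} if it has more than $h$ twin children after $T$ iterations, and \emph{light} otherwise. The \emph{line} of a node consists of the node and all its ancestors.

\begin{lemma}\label{lem:line}
Suppose that (a)--(d) hold and that $X$ iterations are exceptional. Then every line contains at most $X+O(\eps\delta)$ nodes with a heavy pattern.
\end{lemma}

\begin{proof}
By (d), the number $k$ of heavy patterns is at most $K\lambda\delta/h\le K\eps\delta/\ln m$. At most $k$ nodes are the first with their heavy pattern. At most $X$ nodes of the line were born in exceptional iterations.

Every other node of the line with a heavy pattern $P$ was born in a repetition. So it is a direct child of the same pattern as the first node with pattern $P$. Denote this pattern by $p(P)$. Let $d(Q)$ be the number of heavy $P$ for which $p(P)$ is defined and equal to $Q$. Then $\sum_Qd(Q)\le k$.

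At most $\sqrt k$ patterns $Q$ have $d(Q)>\sqrt k$. By (a), at most $K\lambda\sqrt k$ nodes have one of these patterns, and each has at most one child on the line. For the remaining $Q$ we use (c) and $\sum_Qt(Q)\le2T$. They account for at most
\[\sum_{Q:\,d(Q)\le\sqrt k}d(Q)\,K\left(\frac{t(Q)}m+\ln m\right)\le2K\lambda\sqrt k+Kk\ln m\]
nodes. The total is $X+O(\lambda\sqrt k+k\ln m)=X+O(\eps\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound the number of open coins among the signs of any node, according to how they were opened.

\emph{Exceptional iterations.} Consider an iteration at whose start the bounds (a) and (b) still hold. By Lemma~\ref{lem:hit}, (E1) has probability at most $32(2T+2)/m^2+4/m=O(\lambda/m)$. By (b), (E2) has probability at most $2K\lambda/m$. The same bound holds for (E3), by (a) and our bound on $|J(Q)|$. Let $X$ be the number of exceptional iterations that start while (a) and (b) hold, and let $X'$ be the number of coins opened in them. Using Lemma~\ref{lem:insert}, we obtain
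\[\E[X+X']=O\big(T\cdot(\lambda/m)\cdot\log m\big)=O(\lambda^2\log m)=O(\eps^2\delta).\]
The counts in (a) and (b) never decrease. So if (a) and (b) hold at the end, then $X$ and $X'$ cover all exceptional iterations.

\emph{Repetitions from light patterns.} A coin opened in a repetition was born with a twin child of some pattern $Q$, and another twin child of $Q$ arose from a flip in the same pair. Each twin child is born with at most one coin. Call a twin child of $Q$ an \emph{early duplicate} if, at its birth, $Q$ has at most $h$ earlier twin children and one of them arose from the same pair. An iteration creates early duplicates with probability at most $2h/m$. Their number $R$ thus satisfies
\[\E[R]\le4Th/m\le4\eps\delta.\]
If $Q$ is light, then all its twin children from a given pair, except the first, are early duplicates. Hence at most $2R$ coins born with twin children of light patterns are opened in repetitions.

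\emph{Repetitions from heavy patterns.} Suppose a sign of a node comes from a coin born with a twin child of a heavy pattern. Then the line of the node contains such a twin child and also its parent, whose pattern is heavy. Different coins give different parents. If (a)--(d) hold, Lemma~\ref{lem:line} shows that the node has at most $X+O(\eps\delta)$ such signs.

Altogether, if (a)--(d) hold, then every node has at most $2R+X+X'+O(\eps\delta)$ signs that come from open coins. Choose $\eps$ small enough. By Markov's inequality and Lemma~\ref{lem:good}, with probability at least $3/4$ every node then has at most $\delta/2$ such signs.

This event is determined by the public data and the open coins. Condition on these, and suppose the event holds. A node with the pattern of the MST has $\delta$ signs, which come from $\delta$ distinct coins. At least $\delta/2$ of them are closed, so the node is optimal with probability at most $2^{-\delta/2}$. The probability that any node is optimal is therefore at most
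\[\tfrac14+(2T+2)\,2^{-\delta/2}\le\tfrac12,\]
where we used $\delta\ge C\ln^3m$.
\end{proof}

The proof allows the algorithm to see all patterns. With this extra information, the bound is tight on our instance up to a factor $O(\sqrt{\log m})$. Suppose that $i$ pairs still have to be decided, and repeatedly flip one bit of the current point. After an expected number of $O(m/\sqrt i)$ trials, both twins of one of these pairs have been tried, and the algorithm continues with the lighter of the two children. The total expected time is $O(m\sqrt\delta)$.

The restriction to rankings is also needed for this instance. An algorithm that reads the weights can recognize the edge flipped by each one-bit mutation. A coupon collector argument then gives time $O(m\log m)$.

\section{Conclusions}

In the parameter range~\eqref{eq:range}, keeping one solution per distance allows minimum spanning trees to be re-optimized in worst-case time $\delta m$, up to a factor $O(\log(2\gamma))$, and no faster. Larger populations cannot make the dependence on $\delta$ logarithmic, as it is for linear functions under a uniform constraint. Once $\delta\ge C\ln^3m$, every ranking-based mutation algorithm needs time $\Omega(m\sqrt{\delta/\log m})$ in the worst case.

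For unlimited memory, we do not know where the true exponent of $\delta$ lies between $1/2$ and $1$. We also leave open whether a similar bound holds with polynomially bounded weights, or for algorithms that read the weights.

\end{document}
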